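# Contrastive Learning from Almost Linearly Many Samples in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Alon, Avdiukhin, Elboim, Fischer and Yaroslavtsev showed that $O(nd)$ labeled triplets suffice to learn a $d$-dimensional Euclidean representation of $n$ points, provided that an embedding fitting the sample can be found. We remove this proviso for the usual ways of sampling contrastive data. For fixed $d$ and $\eta>0$, and coordinates of polylogarithmic bit length, we learn from $n^{1+\eta}$ triplets in quasi-polynomial time. This holds whenever the positive and negative examples are independent given the anchor, or are separated by a radius around the anchor. The distribution is otherwise arbitrary, and comparisons may have margin $2^{-\operatorname{polylog} n}$. The result covers every semialgebraic distance, including $\ell_p$ for rational $p$ and cosine distance. For completely arbitrary triplet distributions in $\ell_2$, we use $n^{2-1/(d+1)+\eta}$ samples. For labeled pairs, $n^{1+\eta}$ samples suffice under every distribution, even agnostically.

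## 1 Introduction

Contrastive learning builds a representation from statements of the form "$x$ is closer to $y$ than to $z$" (Schroff et al., 2015; Saunshi et al., 2019). Alon et al. (2024) determined how many such statements are needed. For $n$ points in $d$-dimensional Euclidean space the answer is $\Theta(\min(nd,n^2))$, compared with $\Theta(n^2)$ for an arbitrary distance function.

Their bound assumes that training finds the best embedding of the sample. This is a nonconvex problem, and it is hard in the worst case. Once running time is counted, much less is known about the benefit of low dimension. A fast learner can fit an arbitrary distance function, at the price of $n^2$ samples. It can also solve a convex relaxation, but the resulting guarantees deteriorate polynomially with the margin of the comparisons.

We show that almost all of the statistical benefit survives, even when the margin is far too small for those guarantees.

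### 1.1 Our Results

The learner receives independent samples $(x,y^+,z^-)$ from an unknown distribution $\mathcal D$ on triplets from an $n$-point set $V$. Each sample says that the *anchor* $x$ is closer to $y$ than to $z$. The learner must label new triplets from $\mathcal D$. We ask:

> *How many contrastive samples does a learner need if it cannot search over embeddings?*

In the informal statements, the accuracy, the confidence and $\eta>0$ are constants. The dimension is constant unless stated otherwise. The target embedding has coordinates of $B=\operatorname{polylog}n$ bits, and quasi-polynomial time means $2^{\operatorname{polylog}n}$.

We call $\mathcal D$ *independent* if the two candidates are independent given the anchor. This allows any joint distribution of anchors and positives, with negatives drawn from any anchor-dependent distribution. We call $\mathcal D$ *separated* if every anchor has an unknown radius that contains its positives and excludes its negatives. In that case the negative may depend on the positive in any way.

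**Theorem 1.1** (Main result (informal), full statement: Theorem 3.1 and Corollary 3.2). *For every semialgebraic distance, realizable distributions that are independent or separated can be learned from $O(n^{1+\eta})$ triplets in quasi-polynomial time.*

The exponent is optimal up to $\eta$. A distribution on $\lfloor n/3\rfloor$ disjoint triplets has both properties and requires $\Omega(n)$ samples.

The full theorem applies to all distributions, including noisy ones. Its error bound charges for noise and for triplets whose candidates have nearly the same rank around the anchor. With more samples, we can learn the latter triplets as well.

**Theorem 1.2** (Arbitrary distributions (informal), full statement: Theorem 4.1). *Under $\ell_2$-distance, every realizable distribution can be learned from $O(n^{2-1/(d+1)+\eta})$ triplets in quasi-polynomial time. Some exponent below $2$ suffices for every semialgebraic distance.*

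When the samples are pairs labeled "similar" or "dissimilar", the almost linear bound needs no condition on the distribution.

**Theorem 1.3** (Pairs (informal), full statement: Theorem 4.2). *For every semialgebraic distance, labeled pairs can be learned agnostically from $O(n^{1+\eta})$ samples in quasi-polynomial time.*

**Theorem 1.4** (Growing dimension (informal), full statement: Theorem 4.3). *Under $\ell_2$-distance in dimension $d\le n^{o(1/\log\log n)}$, realizable pairs and separated triplets can be learned from $n^{1+o(1)}$ samples in time $2^{n^{o(1)}}$.*

**Table 1.** Learning under $\ell_2$-distance, with the conventions above.

| Setting | Samples | Time | Reference |
|---|---|---|---|
| Any triplets, exhaustive search | $n$ | $2^{n\operatorname{polylog}n}$ | Alon et al. |
| Any triplets, fitting an arbitrary distance | $n^2$ | polynomial | Alon et al. |
| Independent or separated triplets | $n^{1+\eta}$ | quasi-polynomial | Cor. 3.2 |
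| Any triplets | $n^{2-1/(d+1)+\eta}$ | quasi-polynomial | Thm. 4.1 |
| Any pairs, agnostic | $n^{1+\eta}$ | quasi-polynomial | Thm. 4.2 |

Our learners are improper: they output a classifier, which need not come from a $d$-dimensional embedding. Their running time is exponential in $B$, so some bound on precision is needed. A real Euclidean embedding in the unit ball, whose compared distances differ by at least $\alpha$, can be rounded to $B=O(\log(d/\alpha))$ bits.

**Outline of the techniques.** Without looking at labels, we form the graph joining each anchor to its candidates. We guess a probability distribution for the position of every vertex. For each guess, we divide space into a few cells. The cells are chosen so that, if the positions were drawn independently from the guesses, the cells of two adjacent vertices would usually determine whether the candidate lies within the anchor's radius. When this also holds for the true positions, only the cell of each vertex is unknown, and a nuclear-norm relaxation suffices.

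Otherwise, the true positions are correlated along edges. This correlation must appear in a leading eigenvector of an operator that we can compute. Moving the guesses along the right eigenvector increases the average log-probability of the true positions. That average starts at $-O(B)$ and cannot exceed zero, so we can try all short sequences of eigenvectors.

This search is fast only if few eigenvalues are large. We prove that the edges of every graph split into subgraphs with polylogarithmically many large eigenvalues and about $n^{1+\eta}$ vertices in total.

### 1.2 Other Previous Work

Shen (2025) studies efficient contrastive PAC learning and gives a semidefinite program under a large-margin condition. Jain et al. (2016) analyze convex estimators for uniformly sampled triplets. Arvanitakis et al. (2026b) show that the VC dimension with multiplicative margin $\alpha\le1$ is $O(n/\alpha^2)$. Arvanitakis et al. (2026a) prove Unique Games hardness of fitting an embedding to noisy triplets. For arbitrary triplet distributions without a margin, we know of no earlier quasi-polynomial learner that uses $n^{2-\Omega(1)}$ samples in every fixed dimension.

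Learning labeled pairs is closely related to learning a matrix of low sign-rank, for which Srebro et al. (2004) gave sample bounds. Even sign-rank three can force polynomially small margin in every dimension (Hatami et al., 2020). Combining max-norm learning (Srebro and Shraibman, 2005) with bounds on factorization norms (Matoušek et al., 2020) gives a polynomial-time learner with $n^{2-1/O(d)}$ samples. Theorem 1.3 lowers this exponent to $1+\eta$ in quasi-polynomial time.

Our proof builds on several known ideas. The geometric input is the transform of Forster (2002), used for learning by Diakonikolas et al. (2021). The cells form an oblivious regularity partition, as in Tidor and Yu (2024) and Rubin (2024). We include a short proof of the weak version that we need. Enumeration over leading eigenspaces comes from Kolla (2010) and Arora et al. (2010). The latter paper and Hopkins et al. (2020) find subgraphs with a small power of $n$ large eigenvalues. Our polylogarithmic bound is a spectral and algorithmic counterpart of the expansion of $\alpha$-maximal graphs (Tomon, 2022). Improving a model until it passes a family of tests follows Trevisan et al. (2009), and the degree-weighted nuclear norm follows Foygel et al. (2011).

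## 2 Preliminaries

Throughout, $n\ge16$, $1\le B\le n$ and $0<\epsilon,\delta\le1/2$. Let $\mathbb G_B=\{-2^B,\dots,2^B\}$. A *$B$-bit embedding* is a map $f:V\to\mathbb G_B^d$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_*$ for the nuclear norm.

**Definition 2.1** (Semialgebraic distance). A condition is *semialgebraic* if it is a Boolean combination of strict polynomial inequalities with integer coefficients. A function $\rho:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ with $\rho(u,u)=0$ is a *semialgebraic distance* if the condition $\rho(u,v)<\rho(u,w)$ is semialgebraic.

By the Tarski–Seidenberg theorem, semialgebraic conditions are closed under quantification over real variables. Thus the definition includes $\ell_p$ for rational $p$, $\ell_\infty$, and cosine distance. We write $\rho_f(x,y)=\rho(f(x),f(y))$.

A sample consists of an input $(x,y,z)$ and a label $\lambda\in\{\pm1\}$. The label $+1$ asserts $\rho_f(x,y)<\rho_f(x,z)$, and $-1$ asserts the reverse strict inequality. Let $\operatorname{err}(f)$ be the probability under $\mathcal D$ that the assertion fails. We call $\mathcal D$ *realizable* if $\operatorname{err}(f)=0$ for some $B$-bit embedding $f$.

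**Definition 2.2** (Near-ties). Choose $L$ radii $r_1(x),\dots,r_L(x)\ge0$ for each anchor $x$. An input $(x,y,z)$ is a *near-tie* if no ball $\{w:\rho_f(x,w)\le r_j(x)\}$ contains exactly one of $y,z$. Let $\tau_L(f)$ be the probability of a near-tie, minimized over the radii.

We use three standard facts. Below, the $\sigma_i$ are independent uniform signs.

**Fact 2.3** (Tropp, 2015, Theorem 4.1.1). *For fixed $d_1\times d_2$ matrices $Y_i$, let $v=\max(\|\sum_iY_iY_i^\top\|,\|\sum_iY_i^\top Y_i\|)$. Then $\mathbb E\|\sum_i\sigma_iY_i\|\le\sqrt{2v\ln(d_1+d_2)}$.*

**Fact 2.4** (Contraction; Ledoux and Talagrand, 1991). *For bounded $S\subseteq\mathbb R^m$ and $1$-Lipschitz functions $F_i$, we have $\mathbb E\sup_{g\in S}\sum_i\sigma_iF_i(g_i)\le\mathbb E\sup_{g\in S}\sum_i\sigma_ig_i$.*

**Fact 2.5** (Boosting; Freund, 1995). *Suppose a learner using $m$ samples has expected error at most $1/2-\gamma$ on every realizable distribution. Then error $\epsilon$ is achievable with probability $1-\delta$ from $m\cdot\operatorname{poly}(1/\gamma,1/\epsilon,\log(1/\delta))$ samples, with polynomial overhead in time.*

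Running times count real arithmetic operations, and they also bound the time to evaluate the classifier. We treat square roots, exponentials and eigendecompositions as exact polynomial-time operations. Convex programs are solved by the ellipsoid method, and we suppress its negligible additive error.

## 3 Contrastive Learning in Quasi-Polynomial Time

**Theorem 3.1** (Main theorem). *For every semialgebraic distance $\rho$ there is a constant $c$ with the following property. Let $L\ge1$ be an integer, let $1/\ln n\le\eta\le1$, and put*
$$T=B(\ln n)^{c\ln(L/\epsilon)/\eta}.$$
*There is a learner that uses $n^{1+\eta}T\ln(1/\delta)$ samples and time $2^T\operatorname{polylog}(1/\delta)$. For every distribution $\mathcal D$, with probability at least $1-\delta$ its error is at most*
$$\min_f\big(\tau_L(f)+(L+1)\operatorname{err}(f)\big)+\epsilon,$$
*where $f$ ranges over $B$-bit embeddings.*

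Call $\mathcal D$ *$C$-independent* if there are distributions $\mu_x$ on $V$ such that $\mathcal D(y,z\mid x)\le C\mu_x(y)\mu_x(z)$. The uniform distribution on triples of distinct points is $2$-independent. An independent distribution is $4$-independent, in whatever order the candidates are presented: take $\mu_x$ to be the average of their two conditional laws.

**Corollary 3.2.** *Let $\mathcal D$ be realizable. The learner has error at most $\epsilon$ with $L=1$ if $\mathcal D$ is separated. It has error at most $2\epsilon$ with $L=2\lceil C/\epsilon\rceil$ if $\mathcal D$ is $C$-independent.*

We prove the corollary in Appendix A. The theorem rests on a general statement about predicates $s:\Sigma\times\Sigma\to\{\pm1\}$ over a finite alphabet with $|\Sigma|\ge3$.

**Definition 3.3** (Feature rule). Let $K\ge2$. A *$(K,\gamma)$-rule* for $s$ computes, in time $\operatorname{poly}(|\Sigma|,K)$:

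- from a distribution $\pi$ on $\Sigma$, a map $\phi_\pi$ from $\Sigma$ to the unit ball of $\mathbb R^K$;
- from two distributions $\pi,\pi'$, a matrix $W$ with $\|W\|\le K$.

We require that $h(a,b)=\phi_\pi(a)^\top W\phi_{\pi'}(b)$ satisfy
$$0\le s(a,b)h(a,b)\le1\quad\text{for all }a,b,\qquad \mathbb E_{\pi\times\pi'}h^2\ge\gamma.$$

It is essential that $\phi_\pi$ does not depend on $\pi'$, so that a vertex can use the same features on all its edges. The next lemma is also proved in Appendix A.

**Lemma 3.4.**

1. *The predicate $\langle a,b\rangle>0$ on $\Sigma=\mathbb G_B^D$ has a $(D+1,\ (D+1)^{-4}/16)$-rule.*
2. *Fix a semialgebraic condition on two vector arguments. Its $B$-bit arguments can be encoded in an alphabet with $\ln|\Sigma|=O(B)$ so that the condition becomes a predicate with a $(\zeta^{-O(1)},1-\zeta)$-rule for every $0<\zeta\le1/2$.*

A rule only concerns independent pairs of symbols. Our main technical result transfers its guarantee to any assignment of symbols to any graph.

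**Theorem 3.5** (Convex relaxation). *Let $s$ have a $(K,\gamma)$-rule. Let $N\ge16$, $0<\zeta\le1/2$ and $1/\ln N\le\eta\le1$. For a large absolute constant $c_0$, put*
$$T_0=\ln|\Sigma|\cdot(\ln N)^{c_0\ln(K/\zeta)/\eta}.$$
*Given a bipartite multigraph with at most $N$ vertices and a set $E$ of $M$ edges, one can construct a convex set $\mathcal C=-\mathcal C\subseteq[-1,1]^E$ with the following properties.*

*(a) For every assignment of symbols $a_v\in\Sigma$ to the vertices, some $h\in\mathcal C$ satisfies*
$$\sum_{e=(x,y)}s(a_x,a_y)h_e\ge(\gamma-\zeta)M.$$

*(b) Partition $E$ into groups, each of maximum degree at most $\Delta$, and give the groups independent uniform signs. Let $\sigma(e)$ be the sign of the group containing $e$. For all fixed $\beta_e\in[-1,1]$,*
$$\mathbb E\max_{h\in\mathcal C}\sum_e\beta_e\sigma(e)h_e\le\sqrt{\Delta T_0N^{1+\eta}M(1+\ln M)}.$$

*(c) Constructing $\mathcal C$, and minimizing a linear function or a sum of hinge losses over it, takes time $2^{T_0}\operatorname{poly}(M)$.*

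When $\gamma=1-\zeta$, property (a) reads
$$\sum_{e=(x,y)}|h_e-s(a_x,a_y)|\le2\zeta M.\tag{1}$$

**Proof of Theorem 3.1.** Put $\zeta=\epsilon/(8L)$ and consider the predicate
$$s((u,w),v)=1\iff\rho(u,w)<\rho(u,v).\tag{2}$$
Given $m$ inputs $(x_i,y_i,z_i)$, form a multigraph on two copies of $V$ with edges $e_i=(x_i,y_i)$ and $e_i'=(x_i,z_i)$. Construct $\mathcal C$ using Lemma 3.4(2) and Theorem 3.5. This uses no labels. Define
$$g_i(h)=\tfrac L2(h_{e_i'}-h_{e_i}),\qquad \ell_i(h)=\max(0,1-\lambda_ig_i(h)).$$

**Approximation.** Fix $f$ and radii attaining $\tau_L(f)$. Let $s^{(j)}\in\{\pm1\}^E$ equal $1$ on the edges $(x,y)$ with $\rho_f(x,y)>r_j(x)$. This vector arises from (2). Give the left vertex $x$ the symbol $(f(x),f(w))$, where $w\in V$ is farthest from $x$ within its $j$-th ball, and give the right vertex $y$ the symbol $f(y)$.

Let $\bar s$ be the average of the $s^{(j)}$. Then $g_i(\bar s)$ is an integer in $[-L,L]$. The loss $\ell_i(\bar s)$ is $1$ on a near-tie, is $0$ on any other sample satisfied by $f$, and is always at most $L+1$. By (1) and convexity, some $\bar h\in\mathcal C$ has $\|\bar h-\bar s\|_1\le4\zeta m$. Hence
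$$\mathbb E\,\frac1m\sum_i\ell_i(\bar h)\le\tau_L(f)+(L+1)\operatorname{err}(f)+\epsilon/4.\tag{3}$$

**Generalization.** Draw uniform signs $\sigma_1,\dots,\sigma_m$, and let $\hat h\in\mathcal C$ minimize $\sum_{\sigma_i=1}\ell_i(h)$. Then
$$\sum_{\sigma_i=-1}\ell_i(\hat h)\le\sum_{\sigma_i=1}\ell_i(\bar h)+\max_{h\in\mathcal C}\sum_i(-\sigma_i)\ell_i(h).$$
Apply Fact 2.4, followed by (b) with the groups $\{e_i,e_i'\}$. The expectation of the last term is $O\big(L\sqrt{T_0n^{1+\eta}m\ln m}\big)$. This is at most $\epsilon m/8$ for some
$$m=n^{1+\eta}B(\ln n)^{O(\ln(L/\epsilon)/\eta)}.$$
Since $\bar h$ does not depend on $\sigma$, we obtain
$$\frac2m\,\mathbb E\sum_{\sigma_i=-1}\ell_i(\hat h)\le\mathbb E\,\frac1m\sum_i\ell_i(\bar h)+\epsilon/4.\tag{4}$$

**The classifier.** Choose $I\in[m]$ uniformly and set $\sigma_I=-1$. Draw samples and uniform signs for the other positions. To classify an input, place it at position $I$, compute $\hat h$, and output the sign of $g_I(\hat h)$. The unknown label $\lambda_I$ is never used.

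A mistake has hinge loss at least $1$, and the expected hinge loss of this classifier is the left side of (4). By (3), its expected error exceeds the minimum in the theorem by at most $\epsilon/2$. By Markov's inequality, the excess is at most $3\epsilon/4$ with probability $\Omega(\epsilon)$. Repeat the construction $O(\epsilon^{-1}\ln(1/\delta))$ times, and select the best classifier on $O(\epsilon^{-2}\ln(1/(\epsilon\delta)))$ fresh samples. Increasing $c$ absorbs the additional factors. ∎

It remains to prove Theorem 3.5. We decompose the graph, enumerate guesses on each piece, and combine the guesses into a convex set.

**Decomposing the graph.** For a multigraph with $e$ edges and no isolated vertices, let $\nu(u)=\deg(u)/(2e)$. Its random walk operator $A$ is a self-adjoint contraction on $L_2(\nu)$.

**Lemma 3.6.** *Let $N,M,\eta$ be as in Theorem 3.5, and let $t=\lceil(3/\eta)\ln\ln(2N)\rceil$. In polynomial time one can partition the edges into subgraphs $(V_i,E_i)$ such that:*

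1. *$\sum_i|V_i|\le N^{1+\eta}(1+\ln M)$;*
2. *each subgraph has minimum degree at least $|E_i|/|V_i|$;*
3. *the random walk on each subgraph satisfies $\operatorname{tr}A^{2t}\le\exp(O(t))$.*

*Proof.* Define the *density* of a graph with $v$ vertices and $e$ edges to be $e/v^{1+\eta}$. Start with all edges not yet assigned to a piece, and repeat the following steps.

- If a vertex has degree less than $e/v$, delete it.
- Otherwise, compute $p_{u,j}=A^j(\mathbf 1_u/\nu(u))$ for all vertices $u$ and all $0\le j\le t$. Examine the sets $\{p_{u,j}>r\}\cup\{p_{u,j+1}>r'\}$, for $j<t$ and $r,r'\ge0$. If one of them induces a subgraph of larger density, pass to that subgraph.

There are polynomially many sets to examine. Both steps increase the density and reduce the number of vertices. When neither applies, output the current graph as a piece. Property 2 is immediate.

Suppose $M_i$ edges were unassigned when we started piece $i$. Then $|E_i|/|V_i|^{1+\eta}\ge M_i/N^{1+\eta}$, so $|V_i|\le N^{1+\eta}|E_i|/M_i$. Property 1 follows because $\sum_i|E_i|/M_i\le\sum_{k=1}^M1/k$.

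For property 3, fix a piece and a vertex $u$, and write $p_j=p_{u,j}$. Let $S,S'$ be superlevel sets of $p_j,p_{j+1}$, and let $a\le b$ be their $\nu$-measures in increasing order. Every vertex has measure at least $1/(2v)$, so $|S\cup S'|/v\le4b$. Since the second step does not apply, $S\cup S'$ induces at most a $(4b)^{1+\eta}$ fraction of the edges. With $\theta=(1+\eta)/(2+\eta)$, this gives
$$\langle\mathbf 1_{S'},A\mathbf 1_S\rangle\le\min\big(a,(4b)^{1+\eta}\big)\le a^\theta(4b)^{(1+\eta)(1-\theta)}=(4ab)^\theta.\tag{5}$$

Put $q_j=\|p_j\|^2$. Each $p\in\{p_j,p_{j+1}\}$ is nonnegative, has mean $1$, and has squared norm at most $q_j$. Thus $\nu(p>r)\le\min(1/r,q_j/r^2)$. Splitting the integral at $r=q_j$ gives
$$\int_0^\infty\nu(p>r)^\theta\,dr\le\Big(\frac1{1-\theta}+\frac1{2\theta-1}\Big)q_j^{1-\theta}\le\frac6\eta\,q_j^{1-\theta}.$$
Integrating (5) over both thresholds, we get
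$$q_{j+1}=\langle p_{j+1},Ap_j\rangle\le(12/\eta)^2q_j^{2/(2+\eta)}.$$
Now $q_0\le2N$ and $2/(2+\eta)\le1-\eta/3$. Therefore
$$\ln q_t\le\exp(-\eta t/3)\ln(2N)+\frac6\eta\ln\frac{12}\eta=O(t),$$
where we used $\eta\ge1/\ln N$. Finally, $\operatorname{tr}A^{2t}=\sum_u\nu(u)\|p_{u,t}\|^2$. ∎

**Enumerating the guesses.** A *state* on a piece assigns a distribution $\pi_v$ on $\Sigma$ to each vertex. The rule then supplies features $\phi_v=\phi_{\pi_v}$. For each edge $e=(x,y)$, it supplies a matrix $W_e$ and a function $h_e(a,b)=\phi_x(a)^\top W_e\phi_y(b)$. The state is *good* for an assignment $(a_v)$ if
$$\frac1{|E_i|}\sum_{e=(x,y)\in E_i}h_e(a_x,a_y)^2\ge\gamma-\zeta.$$

**Lemma 3.7.** *For each piece one can enumerate a list $\Lambda_i$ of states that contains a good state for every assignment, with $\ln|\Lambda_i|\le(K/\zeta)^{O(t)}\ln|\Sigma|$.*

*Proof.* Given a state, put $\psi_v=\phi_v\otimes\phi_v$ and $Q_e=(W_e\otimes W_e)/K^2$. Thus $\|\psi_v\|\le1$ and $\|Q_e\|\le1$. Define an operator on $L_2(\nu;\mathbb R^{K^2})$ by
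$$(\mathcal QF)_x=\frac1{\deg x}\sum_{e=(x,y)}Q_eF_y,\qquad(\mathcal QF)_y=\frac1{\deg y}\sum_{e=(x,y)}Q_e^\top F_x$$
for left vertices $x$ and right vertices $y$. It is a self-adjoint contraction, and $\langle F,\mathcal QF\rangle$ is the average of $F_x^\top Q_eF_y$ over the edges.

Expand $\operatorname{tr}\mathcal Q^{2t}$ over closed walks. Each walk contributes its probability times the trace of a product of $K^2\times K^2$ contractions. Hence $\operatorname{tr}\mathcal Q^{2t}\le K^2\operatorname{tr}A^{2t}$.

Put $\xi=\zeta/K^2$, and call an eigenvalue *large* if its absolute value exceeds $\xi/4$. For every state, the number of large eigenvalues is at most
$$R=\big\lceil K^2(4/\xi)^{2t}\operatorname{tr}A^{2t}\big\rceil=(K/\zeta)^{O(t)}.$$

Let $\kappa=\xi/(4\sqrt R)$. We build a tree of states. At the root, every $\pi_v$ is uniform. At each node, choose orthonormal eigenvectors for the large eigenvalues of its operator. For each $Z$ that is one of these vectors or its negative, create a child by
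$$\pi_v'(a)\ \propto\ \pi_v(a)\exp\big(\kappa\langle Z_v,\psi_v(a)\rangle\big).$$
Let $\Lambda_i$ consist of all nodes of depth at most $\lceil2\kappa^{-2}\ln|\Sigma|\rceil$. Every node has at most $2R$ children, which gives the size bound.

Fix an assignment $(a_v)$, and consider a state that is not good for it. Put $F_v=\psi_v(a_v)$ and $\bar F_v=\mathbb E_{\pi_v}\psi_v$. The rule gives $\langle\bar F,\mathcal Q\bar F\rangle\ge\gamma/K^2$, whereas $\langle F,\mathcal QF\rangle<(\gamma-\zeta)/K^2$. So
$$|\langle F-\bar F,\mathcal Q(F+\bar F)\rangle|>\xi.$$
Since $\|F\|,\|\bar F\|\le1$, we have $\|F-\bar F\|\,\|F+\bar F\|\le2$. The eigenvalues that are not large therefore contribute at most $\xi/2$. As $\|F+\bar F\|\le2$, the projection of $F-\bar F$ onto the large eigenspaces has norm at least $\xi/4$. Some child consequently has $\langle Z,F-\bar F\rangle\ge\kappa$.

For this child, $|\langle Z_v,\psi_v(a)\rangle|\le\|Z_v\|$ for all $a$. Hoeffding's lemma bounds the normalizing constant and yields
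$$\ln\frac{\pi_v'(a_v)}{\pi_v(a_v)}\ge\kappa\langle Z_v,F_v-\bar F_v\rangle-\frac{\kappa^2}2\|Z_v\|^2.$$
Averaging over $\nu$ shows that the potential $\sum_v\nu(v)\ln\pi_v(a_v)$ increases by at least $\kappa^2/2$. The potential equals $-\ln|\Sigma|$ at the root and is never positive. Following such children must therefore reach a good state in $\Lambda_i$. ∎

**Proof of Theorem 3.5.** Fix a piece and a state in its list. For each edge $e=(x,y)$, form a matrix with $K\times K$ blocks indexed by left and right vertices. Its only nonzero block is at $(x,y)$ and equals
$$\frac{|E_i|}{\sqrt{\deg x\,\deg y}}\,W_e.$$
Let $Y_e$ be the direct sum of these matrices over all states in $\Lambda_i$. Define
$$\mathcal C_i=\big\{(\langle Y_e,X\rangle)_{e\in E_i}:\|X\|_*\le1\big\}\cap[-1,1]^{E_i},\qquad\mathcal C=\prod_i\mathcal C_i.$$

For (a), take a good state on piece $i$. Let $u$ have blocks $\sqrt{\deg x/|E_i|}\,\phi_x(a_x)$ over the left vertices, and define $w$ likewise over the right vertices. Both have norm at most $1$. Let $X$ equal $uw^\top$ in the summand of the good state and zero elsewhere. Then $\|X\|_*\le1$ and $\langle Y_e,X\rangle=h_e(a_x,a_y)\in[-1,1]$. Since $0\le sh_e\le1$, we have $sh_e\ge h_e^2$. Summing over edges and pieces proves (a).

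For (b), the maximum over $\mathcal C_i$ is at most $\|\sum_{e\in E_i}\beta_e\sigma(e)Y_e\|$. The matrix $\sum_{e\in E_i}Y_eY_e^\top$ is block diagonal. By the minimum degree bound, its norm is at most
$$\max_x\sum_{e=(x,y)}\frac{K^2|E_i|^2}{\deg x\,\deg y}\le K^2|E_i||V_i|.$$

For a group $G$, let $Y_G=\sum_{e\in G\cap E_i}\beta_eY_e$. We have $Y_eY_{e'}^\top=0$ unless $e,e'$ share their right endpoint, and at most $\Delta$ edges of $G$ share any endpoint. By Cauchy–Schwarz,
$$Y_GY_G^\top\preceq\Delta\sum_{e\in G\cap E_i}Y_eY_e^\top.$$
The same bounds hold for the transposes. By Fact 2.3, piece $i$ contributes at most
$$\sqrt{2\Delta K^2|E_i||V_i|\ln(KN|\Lambda_i|)}\le\sqrt{\Delta T_0|E_i||V_i|}.$$
Here we used $(K/\zeta)^{O(t)}=(\ln N)^{O(\ln(K/\zeta)/\eta)}$. Summing over pieces with Cauchy–Schwarz and Lemma 3.6(1) proves (b).

For (c), each state takes time $\operatorname{poly}(|\Sigma|,K,N,M)$ to process. We optimize over the matrices $X$, subject to the nuclear-norm constraints and $|\langle Y_e,X\rangle|\le1$. This body has a polynomial-time separation oracle, and its inner and outer radii are within a polynomial factor. The total time is polynomial in $|\Sigma|,K,N,M$ and $\max_i|\Lambda_i|$, as required. ∎

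## 4 Extensions

The following results are proved in Appendix B.

**Arbitrary triplet distributions.** Choose $k=k(\rho)$ so that any $k$ pairs of candidates in $\mathbb R^d$ have a labeling that no single anchor in $\mathbb R^d$ satisfies. Such a $k$ exists because anchors produce only polynomially many labelings in $k$ (Warren, 1968).

For $\ell_2$ we can take $k=d+1$. Indeed, each difference of squared distances is affine in the anchor, and the image of an affine map $\mathbb R^d\to\mathbb R^{d+1}$ misses an open orthant.

**Theorem 4.1.** *Fix a semialgebraic distance and $0<\eta\le1$. Every realizable triplet distribution can be learned to error $\epsilon$, with probability $1-\delta$, from*
$$n^{2-1/k+\eta}B^2\operatorname{poly}(\log n,1/\epsilon,\log(1/\delta))$$
*samples, in time $2^{B\operatorname{polylog}n}\operatorname{poly}(1/\epsilon,\log(1/\delta))$.*

**Labeled pairs.** Here a hypothesis consists of a $B$-bit embedding $f$ and radii $r(x)\ge0$. It calls $(x,y)$ similar when $\rho_f(x,y)\le r(x)$.

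**Theorem 4.2.** *For every distribution on labeled pairs, one can achieve the best error of such a hypothesis plus $\epsilon$, with probability $1-\delta$. The sample and time bounds are those of Theorem 3.1 with $L=1$.*

**Growing dimension.** In the realizable case, boosting lets us use the weaker rule of Lemma 3.4(1), which has only $d+1$ features.

**Theorem 4.3.** *Let $(x,y)$ be labeled according to whether $\langle a_x,b_y\rangle>0$, for unknown $a_x,b_y\in\mathbb G_B^d$. For $1/\ln n\le\eta\le1$ and an absolute constant $c$, put $T=B(\ln n)^{c\ln(2d)/\eta}$. Under every distribution, these labels can be learned to error $\epsilon$ with probability $1-\delta$ from $n^{1+\eta}T$ samples in time $2^T$, both up to factors $\operatorname{poly}(1/\epsilon,\log(1/\delta))$. The same holds for realizable pairs and separated triplets under $\ell_2$-distance.*

Taking $\eta=\sqrt{\ln(2d)\ln\ln n/\ln n}$ gives Theorem 1.4.

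## 5 Conclusion

For independent or separated triplets, and for labeled pairs, an almost optimal number of samples suffices without searching for an embedding. We have not obtained polynomial running time, and our algorithms are not practical. We also do not know whether the dependence on precision can be removed.

For arbitrary triplet distributions, our exponent approaches $2$ as the dimension grows. A hypergraph version of Lemmas 3.6 and 3.7 would be a natural route to an exponent independent of the dimension.

## A Missing Proofs from Section 3

**Proof of Corollary 3.2.** Let $f$ realize $\mathcal D$. In the separated case, $\tau_1(f)=0$ by definition.

In the $C$-independent case, put $J=L/2$. For each anchor $x$ and each $j\in[J]$, let $t_j$ be the least number with $\mu_x(\rho_f(x,\cdot)\le t_j)\ge j/J$. Use two radii for each $j$: the number $t_j$, and the largest distance from $x$ that is smaller than $t_j$ (or $0$ if there is none).

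By realizability, the two distances in a sample differ. If some $t_j$ lies in the closed interval between them, one of these radii separates the candidates. In a near-tie, both distances therefore lie in the same component of $\mathbb R\setminus\{t_1,\dots,t_J\}$. Each component has $\mu_x$-mass at most $1/J$. Hence $\tau_L(f)\le C/J\le\epsilon$. ∎

**Proof of Lemma 3.4.** Let $\Sigma=\mathbb G_B^D$. For a $D\times D$ matrix $P$ with entries in $\mathbb G_B$, let $s_P(a,b)=1$ if $a^\top Pb>0$, and $s_P(a,b)=-1$ otherwise. Put $D'=D+1$ and $\gamma_0=1/(4D'^2)$. We first construct features that work for all $P$ simultaneously.

**Removing degeneracy.** Put $\tilde a=(a,1)$ and $\tilde P=\operatorname{diag}(2P,-1)$. Then $\tilde a^\top\tilde P\tilde b$ is a nonzero integer with sign $s_P(a,b)$. Let $J=8D4^B$ and
$$a^{(i)}=J\tilde a+e_i\qquad(i\in[D']),$$
where the $e_i$ are the standard basis vectors. We have
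$$\big|(a^{(i)})^\top\tilde Pb^{(j)}-J^2\tilde a^\top\tilde P\tilde b\big|\le4DJ4^B+2^{B+1}<J^2.$$
So every $(a^{(i)})^\top\tilde Pb^{(j)}$ is nonzero and has sign $s_P(a,b)$. The matrix with columns $a^{(1)},\dots,a^{(D')}$ is congruent to the identity modulo $J$, so its determinant has absolute value at least $1$.

**Forster's transform.** Given $\pi$ and an invertible matrix $H$, let $u_{a,i}=Ha^{(i)}/\|Ha^{(i)}\|$. With $a\sim\pi$ and $i$ uniform, define
$$\Phi(H)=\mathbb E\ln\|Ha^{(i)}\|^2-\frac2{D'}\ln|\det H|.$$
Hadamard's inequality gives $\Phi\ge0$, and $\Phi(I)=O(B+\ln D')$.

Start at $H=I$. Whenever a unit vector $w$ has $\mathbb E\langle w,u_{a,i}\rangle^2<1/(2D')$, replace $H$ by $(I+(\sqrt2-1)ww^\top)H$. This changes $\Phi$ by
$$\mathbb E\ln(1+\langle w,u_{a,i}\rangle^2)-\frac{\ln2}{D'}<-\frac1{6D'}.$$
After polynomially many steps we reach a matrix $H_\pi$ for which $\mathbb E\,u_{a,i}u_{a,i}^\top\succeq I/(2D')$. Set $\phi_\pi(a)=\mathbb E_iu_{a,i}$.

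Given also $\pi'$ and $P$, let $u'_{b,j}$ be the unit vectors for $\pi'$. Let $W$ be $H_\pi^{-\top}\tilde PH_{\pi'}^{-1}$ scaled to Frobenius norm $1$. Every $u_{a,i}^\top Wu'_{b,j}$ has sign $s_P(a,b)$ and absolute value at most $1$. The same holds for their average $h(a,b)=\phi_\pi(a)^\top W\phi_{\pi'}(b)$. Moreover,
$$\mathbb E_{\pi\times\pi'}|h|\ge\mathbb E\big(u_{a,i}^\top Wu'_{b,j}\big)^2\ge\gamma_0.\tag{6}$$
Thus $\mathbb Eh^2\ge\gamma_0^2$. Taking $P=I$ proves part 1.

**Passing to cells.** For part 2, encode each argument by its vector of monomials up to a fixed degree, padded to a common length. Then $D$ is constant, the bit length is $O(B)$, and the condition is a Boolean function of a constant number of predicates $s_P$.

Divide the unit ball of $\mathbb R^{D'}$ into $K_0=O(1)$ sets of diameter less than $\gamma_0/4$. Their preimages under $\phi_\pi$ are the *cells* of $\pi$. On a product of a cell of $\pi$ and a cell of $\pi'$, the function $h$ varies by less than $\gamma_0/2$. By (6), $|h|\ge\gamma_0/2$ with probability at least $\gamma_0/2$. So, for every $P$, the products of cells on which $s_P$ is constant have total measure at least $\gamma_0/2$.

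Subdivide each cell of positive mass in the same way, using the conditional distribution on that cell, and repeat. After $j$ rounds there are at most $K=K_0^j$ cells, determined by $\pi$ alone. For each $P$, the products on which $s_P$ is not constant have measure at most $(1-\gamma_0/2)^j$. For some $j=O(\ln(1/\zeta))$, a union bound shows that the whole condition is constant on products of total measure at least $1-\zeta$.

Let the new feature of a symbol be the indicator vector of its cell. Let the new $W$ contain the value of the predicate on each product where it is constant, and $0$ elsewhere. Then $\|W\|\le K=\zeta^{-O(1)}$, and this is a $(K,1-\zeta)$-rule. ∎

## B Variations

We use a standard conversion from distinguishing to predicting, as in Cesa-Bianchi and Shamir (2011), Vadhan (2017), and Kothari and Livni (2018).

**Lemma B.1.** *Suppose that $m$ unlabeled inputs determine a function $\Xi:\{\pm1\}^m\to\mathbb R$ that changes by at most $2$ when one coordinate is flipped. Let $\lambda$ be the labels of $m$ independent samples, and let $\sigma$ be uniform. There is a classifier that uses $m-1$ samples, evaluates $\Xi$ twice per prediction, and has expected error*
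$$\frac12-\frac1{2m}\mathbb E[\Xi(\lambda)-\Xi(\sigma)].$$

*Proof.* Choose $I\in[m]$, $\sigma$ and $\vartheta\in[-1,1]$ uniformly. Place the test input at position $I$, and compute
$$g=\tfrac12\big(\Xi(\lambda_{<I},1,\sigma_{>I})-\Xi(\lambda_{<I},-1,\sigma_{>I})\big)\in[-1,1].$$
Predict $1$ exactly when $g>\vartheta$. The error probability over $\vartheta$ is $(1-\lambda_Ig)/2$. Also,
$$\lambda_Ig=\Xi(\lambda_{\le I},\sigma_{>I})-\mathbb E_{\sigma_I}\Xi(\lambda_{<I},\sigma_{\ge I}).$$
The expectations of these differences telescope over $I$. ∎

### B.1 Arbitrary Triplet Distributions

We eliminate the anchor by combining $k$ triplets that share it. Frequently repeated pairs are treated separately, as in the refutation algorithm of Abascal et al. (2021).

**Proof of Theorem 4.1.** Constants may depend on $\rho$ and $\eta$, and we may assume $n$ is large. Put $\eta'=\eta/4$ and $\Gamma=B(\ln n)^c$ for a large constant $c$. Set
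$$q=\lceil n^{3\eta'}\Gamma\rceil,\qquad r=\lceil qn^{1-1/k+\eta'}\Gamma\rceil,\qquad m=4knr.$$
Then $m=O(n^{2-1/k+\eta}\Gamma^2)$. If $m>n^3$, memorizing the sample meets the claimed bound, so assume $m\le n^3$.

For every list of $m$ inputs we construct a function $\Xi$ as in Lemma B.1. It will satisfy $\Xi(\lambda)=\Omega(m)$ for all realizable labels, and $\mathbb E_\sigma\Xi(\sigma)=o(m)$, uniformly over the inputs. Lemma B.1 and Fact 2.5 then prove the theorem. We apply Theorem 3.5 with parameter $\eta'$ and constant $\zeta$, choosing $c$ so that $T_0\ln n=o(\Gamma)$.

As long as $q$ remaining inputs share the pair $(x,y)$, or share the pair $(x,z)$, remove them and call them a *star*.

**Case 1: the stars contain at least $m/2$ inputs.** Create a left vertex for each star and a right vertex for each point of $V$. Each input in a star gives an edge $e$ from that star to its unshared candidate. There are at most $m/q+n\le2m/q$ vertices.

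Use the predicate (2), giving a star the positions of its two shared points as its symbol. The label of $e$ is then $\beta_e$ times the predicate, where $\beta_e=1$ for stars sharing $(x,y)$ and $\beta_e=-1$ for the others. Construct $\mathcal C$ with $\zeta=1/4$, and put
$$\Xi(\sigma)=\max_{h\in\mathcal C}\sum_e\beta_e\sigma_eh_e.$$
Flipping one sign changes $\Xi$ by at most $2$. Property (a) gives $\Xi(\lambda)\ge m/4$. Since $(2m/q)^{\eta'}\le n^{3\eta'}$, property (b) gives
$$\mathbb E\,\Xi(\sigma)\le m\sqrt{2T_0(1+\ln m)/\Gamma}=o(m).$$

**Case 2: more than $m/2$ inputs remain.** Divide the remaining inputs into blocks of $kr$ inputs with a common anchor. This discards fewer than $knr=m/4$ inputs, so at least $n$ blocks are formed. Keep $n$ blocks, and split each into $k$ rows of size $r$.

For each choice $e=(i_1,\dots,i_k)$ of one input from every row of a block, create an edge
$$(y_{i_1},\dots,y_{i_k})\ \sim\ (z_{i_1},\dots,z_{i_k}).$$
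The resulting bipartite multigraph has $N=2n^k$ vertices and $M=nr^k$ edges. No star remains, so the edges from any one block have maximum degree at most $q^k$.

Give each vertex the positions of its $k$ points as its symbol. For $\omega\in\{\pm1\}^k$, let $s_\omega=1$ when no anchor in $\mathbb R^d$ satisfies the labeling $\omega$ of the $k$ candidate pairs. This condition is semialgebraic by Tarski–Seidenberg. Construct its convex set $\mathcal C_\omega$ with $\zeta=4^{-k-1}$. Writing $\sigma_e=(\sigma_{i_1},\dots,\sigma_{i_k})$, put
$$\Xi(\sigma)=r^{1-k}\max_\omega\max_{h\in\mathcal C_\omega}\sum_e\frac{1+h_e}2\big(2^{-k}-\mathbf 1[\sigma_e=\omega]\big).$$
Each input belongs to at most $r^{k-1}$ edges, so flipping its sign changes $\Xi$ by at most $1$.

Suppose $\lambda$ is realizable. By the choice of $k$, every edge has $s_\omega=1$ for some $\omega$. Hence a single $\omega$ has $s_\omega=1$ on at least $2^{-k}M$ edges. On these edges $\lambda_e\ne\omega$, since the true anchor satisfies $\lambda_e$. Substituting $h=s_\omega$ would therefore make the sum at least $4^{-k}M$. By (1), some $h\in\mathcal C_\omega$ loses at most $\zeta M$ from this value. Thus
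$$\Xi(\lambda)\ge\tfrac34\,4^{-k}nr=\Omega(m).$$

For random labels, expand
$$2^{-k}-\mathbf 1[\sigma_e=\omega]=-2^{-k}\sum_{\emptyset\ne S\subseteq[k]}\ \prod_{j\in S}\omega_j\sigma_{i_j}.$$
There are constantly many pairs $(\omega,S)$, and $r^{1-k}M=nr=O(m)$. It therefore suffices to show, for each pair, that
$$\mathbb E\max_{h\in\mathcal C_\omega}\Big|\sum_e(1+h_e)\prod_{j\in S}\sigma_{i_j}\Big|=o(M).$$

Fix $j\in S$ and condition on all signs outside the $j$-th rows. Group the edges by $i_j$. There are $nr$ groups with independent signs, each with $r^{k-1}$ edges and maximum degree at most $q^k$. The term without $h_e$ contributes at most $M/\sqrt{nr}$, by its second moment.

For the other term, use (b), the symmetry of $\mathcal C_\omega$, and $M\ge q^kn^{k(1+\eta')}\Gamma^k$. Its contribution is at most
$$\sqrt{q^kT_0(2n^k)^{1+\eta'}M(1+\ln M)}\le M\sqrt{4T_0(1+\ln M)/\Gamma^k}=o(M).$$

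In both cases, property (c) lets us evaluate $\Xi$ in time $2^{B\operatorname{polylog}n}$. ∎

### B.2 Labeled Pairs and Growing Dimension

In both proofs, the $m$ input pairs form a multigraph on two copies of $V$. We apply Lemma B.1 to $\Xi(\sigma)=\max_{h\in\mathcal C}\langle\sigma,h\rangle$. By (b),
$$\mathbb E\,\Xi(\sigma)\le w:=\sqrt{T_0(2n)^{1+\eta}m(1+\ln m)}.$$

**Proof of Theorem 4.2.** Label dissimilar pairs by $1$, and use the predicate (2) with $\zeta=\epsilon/4$. As in the proof of Theorem 3.1, every hypothesis arises from an assignment of symbols. If the best hypothesis has error $\epsilon^*$, then (1) gives $\mathbb E\,\Xi(\lambda)\ge(1-2\epsilon^*-2\zeta)m$.

The classifier therefore has expected error at most $\epsilon^*+\zeta+w/(2m)$. Choose $m$ so that $w\le\epsilon m/2$. Repetition and validation, as in the proof of Theorem 3.1, complete the argument. ∎

**Proof of Theorem 4.3.** Use Lemma 3.4(1), with $\gamma=(d+1)^{-4}/16$ and $\zeta=\gamma/2$. Since $\ln|\Sigma|=O(dB)$, we have $T_0=B(\ln n)^{O(\ln(2d)/\eta)}$. Property (a) gives $\Xi(\lambda)\ge\gamma m/2$. Choose $m$ so that $w\le\gamma m/4$. The expected error is then at most $1/2-\gamma/8$, and Fact 2.5 applies. Increasing $c$ absorbs all factors polynomial in $d$.

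For Euclidean pairs, we may take each $r(x)^2$ to be an integer between $0$ and $d\,4^{B+1}$. Then
$$\|f(x)-f(y)\|^2-r(x)^2=\big\langle(-2f(x),\ \|f(x)\|^2-r(x)^2,\ 1),\ (f(y),\ 1,\ \|f(y)\|^2)\big\rangle.$$
This is an inner product in dimension $d+2$ with $O(B+\log d)$-bit entries, so the first part applies.

Finally, a separated triplet gives two correctly labeled pairs. Choose one of them at random, and learn the resulting pair distribution to error $\epsilon/2$. On a new triplet, both pairs are classified correctly with probability at least $1-\epsilon$, and their labels determine the label of the triplet. ∎
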